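# SHORT PROOFS OF THE LOVÁSZ–SIMONOVITS MIXING BOUND AND ISOPERIMETRIC INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász and Simonovits bounded the mixing rate of a finite lazy Markov chain, reversible or not, in terms of its μ-conductance. We prove their bound by a single induction, checked at the vertices of one polytope. The proof keeps the original constants for μ-conductance at most 1/2. This is the range their paper takes for granted, and we show that the bound is false without some restriction of this kind. We also obtain their isoperimetric inequality for convex bodies, with a better constant than in that paper, by applying the Brunn–Minkowski inequality to two disjoint sets. No bisection or localization is needed.

## 0. Introduction and preliminaries

Lovász and Simonovits (1990) accelerated the volume algorithm of Dyer, Frieze and Kannan (1989) with the help of two results. Their main theorem on mixing (Theorem 1.2 there) extends the conductance bound of Sinclair and Jerrum (1988) to chains in which small sets may expand badly. Their isoperimetric inequality (Theorem 2.2 there) supplies the conductance. In this note we simplify the proofs of both.

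The standard proof of the mixing theorem studies a curve $h_t$ that records the error at time $t$. Versions of it appear in Lovász and Simonovits (1993), Vempala (2005) and, for regular graphs, Spielman (2018). It has four stages. One describes the weights attaining $h_t(x)$, shows that $h_t$ is concave, proves a chord inequality between $h_{t+1}$ and $h_t$ on each side of $x=1/2$, and then runs an induction. The evolving sets of Morris and Peres (2005), developed further by Montenegro (2007), give an alternative when all sets expand, at the cost of an auxiliary random process.

The proof in Section 1 consists of the induction alone. We read the theorem as saying that an affine function lies below a concave function on a polytope, so only the vertices matter. The states are never sorted, no concavity or chord lemma for $h_t$ is needed, and both sides of $1/2$ are treated together. Avoiding the chord lemma has a second benefit: as stated in 1990, it is false (Example 1.3).

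The averaging step at a vertex, and the square-root estimate that follows it, are due to Lovász and Simonovits. Passing to extreme points is also a familiar device; Fradelizi and Guédon (2004), for instance, use it for localization. Our contribution is the observation that these ingredients already give the whole theorem.

For the isoperimetric inequality we change the method. The original proof bisects the body repeatedly until it resembles a needle. This argument grew into the localization lemma of Lovász and Simonovits (1993), which is still the usual route; see Kook and Vempala (2025). Karzanov and Khachiyan (1991) gave a different proof, and Dyer and Frieze (1991) found the best constant.

The closest predecessor of Section 2 is Bobkov (1999), to whom we owe the idea of applying Brunn–Minkowski on both sides of a cut. His inequality bounds surface area in terms of the radius of an enclosing ball. When the radius is converted to the diameter by Jung's theorem, the dimension-free constant is $\sqrt2\ln2$, just short of the required 1. We compare two averaged sets directly with each other. This brings in the diameter itself, needs no limit, and gives the constant $2\ln2$.

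**Preliminaries.** A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. Sums of sets are Minkowski sums. The only theorem we quote is the following one (see Gardner (2002)), and it is used only in Section 2. The bisection proof also relies on it, for convex sets.

**Theorem 0.1 (Brunn–Minkowski).** *If $0<\lambda<1$ and $X$, $Y$ and $\lambda X+(1-\lambda)Y$ are bounded measurable subsets of $\mathbb R^n$, then*
$$\mathrm{vol}\big(\lambda X+(1-\lambda)Y\big)\ge \mathrm{vol}(X)^{\lambda}\,\mathrm{vol}(Y)^{1-\lambda}.$$

## 1. Rapid mixing and the vertices of a polytope

Let $P=(p_{ij})$ be a stochastic matrix on a finite set $V$, with a stationary distribution $q$. We assume that the chain is *lazy*: $p_{ii}\ge1/2$ for all $i$. Let $p_0$ be any distribution and put $p_t=p_0P^t$. For $w\in\mathbb R^V$ write $q(w)=\sum_iq(i)w_i$, and define $p_t(w)$ likewise. Thus
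$$q(Pw)=q(w),\qquad p_t(Pw)=p_{t+1}(w).\tag{1}$$

Fix $0\le\mu<1/2$ and put
$$I=[\mu,1-\mu],\qquad \rho(x)=\min\{x-\mu,\ 1-\mu-x\}.$$
For $x\in I$, the number $\rho(x)$ is the distance from $x$ to the nearer end of $I$.

**Definition (Conductance).** For $S\subseteq V$ let $Q(S)=\sum_{i\in S,\,j\notin S}q(i)p_{ij}$. The *μ-conductance* $\Phi_\mu$ is the supremum of the numbers $\phi\ge0$ such that $Q(S)\ge\phi\,\rho(q(S))$ for all $S$.

The error at time $t$ is measured by
$$h_t(x)=\max\{p_t(w)-q(w):\ w\in[0,1]^V,\ q(w)=x\}.$$

**Theorem 1.1.** *Let $0\le\phi\le\min\{\Phi_\mu,1/2\}$. Suppose that an affine function $\ell$ and a constant $C\ge0$ satisfy $h_0\le\ell+C\sqrt\rho$ on $I$. Then for all $x\in I$ and $t\ge0$,*
$$h_t(x)\le\ell(x)+C\sqrt{\rho(x)}\left(1-\frac{\phi^2}{2}\right)^t.$$

To recover Theorem 1.2 of Lovász and Simonovits (1990), take $\phi=\Phi_\mu$, let $\ell$ agree with $h_0$ at the ends of $I$, and take the least admissible $C$. (Mixing maximizers for the two ends gives $h_0\ge\ell$ on $I$, so their constant is indeed nonnegative.) They assert that $\Phi_\mu\le1/2$ always holds. For $\mu>0$ it need not, and Example 1.3 shows that a restriction on $\phi$ is necessary.

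In applications the theorem is mostly used in the following form.

**Corollary 1.2.** *If $\phi$ is as above and $p_0\le Mq$, then for all $S\subseteq V$ and $t\ge0$,*
$$|p_t(S)-q(S)|\le M\mu+\sqrt M\left(1-\frac{\phi^2}{2}\right)^t.$$

Indeed, $p_t\le Mq$ for all $t$, so $h_t(x)\le\min\{Mx,1-x\}$. Outside $I$ this is at most $M\mu$. On $I$ it is at most $M\mu+\min\{M\rho(x),1\}\le M\mu+\sqrt{M\rho(x)}$. Apply the theorem with $\ell=M\mu$ and $C=\sqrt M$, at $x=q(S)$ and at $x=q(V\setminus S)$.

**Proof of Theorem 1.1.** Put $\gamma=1-\phi^2/2$ and
$$W=\{w\in[0,1]^V:\ q(w)\in I\},\qquad F_t(w)=p_t(w)-q(w)-\ell(q(w)).$$
We must show that
$$F_t(w)\le C\gamma^t\sqrt{\rho(q(w))}\qquad(w\in W).\tag{2}$$
For $t=0$ this is the hypothesis. Assume it for $t$. The left side of (2) is affine in $w$ and the right side is concave, so at time $t+1$ it suffices to check a vertex $w$ of the polytope $W$. Put $r=\rho(q(w))$ and $u=Pw$. By (1), we have $u\in W$, $q(u)=q(w)$ and $F_{t+1}(w)=F_t(u)$.

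If $r=0$, then (2) gives $F_t(u)\le0$, as required.

If $r>0$, then $w$ is the indicator vector of a set $S$, since a fractional coordinate could be moved both ways within $W$. Let $y_i=|u_i-w_i|$, the probability that a step from $i$ crosses between $S$ and $V\setminus S$. Then
$$q(y)=Q(S)+Q(V\setminus S)\ge2\phi r,$$
so we can choose $0\le z\le y$ with $q(z)=2\phi r$.

Each $u_i$ equals $y_i$ or $1-y_i$, and $y_i\le1/2$ by laziness. Hence $u\pm z\in[0,1]^V$. Since $2\phi\le1$, the two numbers $q(u\pm z)=q(u)\pm2\phi r$ lie in $I$. Their distances from an end of $I$ nearest to $q(u)$ are $(1-2\phi)r$ and $(1+2\phi)r$, in some order. So (2) gives
$$F_t(u)=\frac{F_t(u-z)+F_t(u+z)}2\le C\gamma^t\sqrt r\cdot\frac{\sqrt{1-2\phi}+\sqrt{1+2\phi}}2 .$$
The square of the last fraction is $\frac12\big(1+\sqrt{1-4\phi^2}\big)\le1-\phi^2\le\gamma^2$. ∎

The next example is not part of the proof. It justifies our two corrections to the original paper.

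**Example 1.3.** Let $V=\mathbb Z_3$, $p_{ii}=p_{i,i+1}=1/2$ and $p_0=(1,0,0)$. Then $q$ is uniform, and $Q(S)=1/6$ for every nonempty proper subset $S$. Thus for $\mu<1/3$,
$$\Phi_\mu=\frac1{2-6\mu},\qquad h_0(x)=\min\{2x,1-x\},\qquad h_1(x)=\min\{x/2,1-x\}.$$

(a) Take $\mu=0$, so that $\Phi_0=1/2$. The chord lemma (Lemma 1.4 of the 1990 paper) would give $h_1(1/2)\le\frac12\big(h_0(0)+h_0(1)\big)=0$. In fact $h_1(1/2)=1/4$. The argument given for that lemma is sound at the break points of $h_1$, but its conclusion does not extend to the points between them.

(b) Take $\mu=1/5$, so that $\Phi_\mu=5/4$. The interpolating line is $\ell(x)=7/15-x/3$. The ratio $(h_0-\ell)/\sqrt\rho$ is largest at $x=1/3$, so the least admissible $C$ satisfies $C\sqrt{\rho(1/3)}=14/45$. Since $\rho(2/3)=\rho(1/3)$,
$$h_1(2/3)-\ell(2/3)=\frac4{45}>\frac{14}{45}\cdot\frac7{32}=C\sqrt{\rho(2/3)}\left(1-\frac{\Phi_\mu^2}2\right).$$
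So the mixing bound is false for unrestricted $\Phi_\mu$.

## 2. The isoperimetric inequality without bisection

Throughout this section, $K\subseteq\mathbb R^n$ is a convex body of diameter $d$, and $K'$ and $K''$ are measurable subsets of $K$ at distance at least $t>0$ from each other. The inequality of Lovász and Simonovits is the following. (For convex sets with empty interior it is trivial.)

**Theorem 2.1.** *If $B$ is measurable and $K=K'\cup B\cup K''$, then*
$$\mathrm{vol}(B)\ge\frac td\,\min\{\mathrm{vol}(K'),\mathrm{vol}(K'')\}.$$

It follows from a statement in which $B$ does not appear.

**Theorem 2.2.** *With $\lambda=d/(d+t)$,*
$$\mathrm{vol}(K')^\lambda+\mathrm{vol}(K'')^\lambda\le\mathrm{vol}(K)^\lambda .$$

To deduce Theorem 2.1, call the two terms on the left $a$ and $b$, with $a\le b$, and put $s=1/\lambda=1+t/d$. Since $(a+b)^s-b^s$ is nondecreasing in $b$,
$$\mathrm{vol}(B)\ge(a+b)^s-b^s-a^s\ge(2^s-2)\,a^s\ge(2\ln2)\,\frac td\,a^s .$$
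Here $a^s$ is the smaller of the two volumes, and $2\ln2>1$.

**Proof of Theorem 2.2.** Let $K^\circ$ be the interior of $K$. It has the same volume as $K$, and any two of its points are at distance less than $d$. Consider
$$U'=\lambda K'+(1-\lambda)K^\circ,\qquad U''=\lambda K''+(1-\lambda)K^\circ .$$
These sets are open, and they lie in $K$ by convexity. They are also disjoint. A common point $\lambda x'+(1-\lambda)y'=\lambda x''+(1-\lambda)y''$ would give
$$\lambda t\le\lambda|x'-x''|=(1-\lambda)|y''-y'|<(1-\lambda)d=\lambda t .$$
Hence, by Theorem 0.1,
$$\mathrm{vol}(K)\ge\mathrm{vol}(U')+\mathrm{vol}(U'')\ge\big(\mathrm{vol}(K')^\lambda+\mathrm{vol}(K'')^\lambda\big)\,\mathrm{vol}(K)^{1-\lambda}.$$
Divide by $\mathrm{vol}(K)^{1-\lambda}$. ∎

## 3. Concluding remarks

1. The volume algorithm uses the mixing theorem with a conductance bound far below $1/2$. Example 1.3 therefore does not affect that application.

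2. For finite $\phi$ with $1/2<\phi\le\Phi_\mu$, Theorem 1.1 holds with $\gamma=(1+2\phi)^{-1/2}$ in place of $1-\phi^2/2$. To see this, form $z$ as before, and change its sign if necessary so that $v=u-z/(2\phi)$ satisfies $\rho(q(v))=0$. If $u+z\in W$, write
$$u=\frac{2\phi}{1+2\phi}\,v+\frac1{1+2\phi}\,(u+z)$$
and apply (2), using $\rho(q(u+z))\le(1+2\phi)r$. Otherwise $u$ lies between two points of $W$ at which $\rho\circ q$ vanishes, and $F_t(u)\le0$.

   On $[1/2,8/9]$ we have $(1+2\phi)^{-1/2}\le1-\phi^2/2$; by convexity it is enough to check the ends. So the original bound remains valid for $\Phi_\mu\le8/9$. We have not determined where, between $8/9$ and $5/4$, it first fails.

3. Section 2 applies unchanged when distance and diameter are measured in any one norm. It also applies to any measure with a log-concave density on $K$, since such measures satisfy Theorem 0.1 (Prékopa (1973)). The constant $2\ln2\approx1.39$ improves on the original constant 1, but the argument does not reach the optimal constant 2 of Dyer and Frieze.
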